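# A One-Count Proof of the Matching Pursuit Guarantees for Binary Sparse Signals under Logic Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wen, Lai, Wong and Shen proved four recovery guarantees for two matching pursuit algorithms: MP1 for 'exclusive or' observations and MP2 for 'or' observations, each with and without noise. We obtain all four by counting the elements of one set. Suppose that each column of the binary measurement matrix has $n_c$ ones, that two columns share at most $n_s$ ones, and that at most $n_v$ observation bits are flipped. Then MP1 recovers every binary signal of known weight $k$ if $n_c>(2k-1)n_s+n_v$, and MP2 does so if $n_c>kn_s+n_v$. The original conditions have $2n_v$ in place of $n_v$. As guarantees for all such matrices and all ways of breaking ties, the new conditions cannot be weakened.

**Keywords:** Binary sparse signal recovery; Logic observation; Matching pursuit; Bit flipping; Group testing

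## 1. Introduction

Recovering a sparse binary vector from logic measurements is a common problem in coding, group testing and binary sensor networks. With 'exclusive or' measurements it is syndrome decoding, and with 'or' measurements it is nonadaptive group testing. Hu et al. [1] proposed a greedy algorithm for each model, called MP1 and MP2. Their main result, stated in four parts [1, Theorems 4.1–4.4], concerns matrices with column weight $n_c$ and column overlaps at most $n_s$. It says that a signal of weight $k$ is recovered in spite of $n_v\ge 0$ flipped observations if

$$
n_c>(2k-1)n_s+2n_v\quad\text{(MP1)},\qquad n_c>kn_s+2n_v\quad\text{(MP2)}. \tag{1}
$$

Counting column overlaps is a classical method. Kautz and Singleton [2] used it to show that no column is covered by $k$ others when $n_c>kn_s$; see also [3, Lemma 1]. Tillich [4] applied it to majority-logic decoding, and Santini et al. [5] to parallel bit flipping. The factor $2k-1$, and the plan of showing that every greedy choice is correct, are familiar from Tropp's analysis of orthogonal matching pursuit [6]. The shortest related proof known to us is Zumbrägel's [7, Proposition 1]. It treats bit flipping with an error-free syndrome and $n_s=1$, and he notes that it extends to $n_c>(2k-1)n_s$. This amounts to the noiseless part of the result for MP1.

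The proofs in [1,4,5,7] bound the score of a correct column from below and, separately, the score of a wrong column from above. We instead splice the two columns along the residual and count the rows of the spliced column. The contributions are as follows.

- One chain of inequalities proves the whole result. It does not distinguish the first iteration from later ones, or noiseless from noisy observations. The two algorithms differ only in the choice of one index set.
- For signals of known weight, the same chain replaces $2n_v$ by $n_v$ in (1). Under (1) itself, a stopping rule also recovers signals of unknown weight at most $k$.
- The improved conditions are necessary for a guarantee that covers all matrices with the given parameters and all ways of breaking ties.

The simplification concerns the full result. For noiseless MP1 alone, our count is a rearrangement of the argument in [7], and we do not claim that it is shorter.

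Section 2 fixes the notation and Section 3 recalls the algorithms. Section 4 contains the proofs, which use no outside results. Section 5 gives numerical examples and Section 6 concludes.

## 2. Framework and basic notations

### 2.1. Observation models

Let $A\in\{0,1\}^{m\times n}$ be the measurement matrix, $x\in\{0,1\}^n$ the signal and $v\in\{0,1\}^m$ the noise. The weight of a binary vector is its number of ones. Write $A\otimes x$ for $Ax$ reduced modulo 2, and $A\odot x$ for $Ax$ with each positive entry replaced by 1. With $\oplus$ denoting addition modulo 2, the two models are

$$
y=(A\otimes x)\oplus v, \tag{2}
$$

$$
y=(A\odot x)\oplus v. \tag{3}
$$

The supports of $x$ and $v$ are denoted by $S$ and $V$. Throughout, $k\ge1$ and $n_v\ge0$ are integers. The noiseless case is $n_v=0$.

### 2.2. LDPC matrix

Let $A_j$ be the set of rows in which column $j$ has a one. For a set $I$ of column indices, put $A(I)=\bigcup_{s\in I}A_s$.

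**Definition 2.1.** Let $0<n_s<n_c<m<n$ be integers. We call $A$ an *LDPC matrix with parameter $(n_c,n_s)$* if $|A_j|=n_c$ for every $j$, and $|A_i\cap A_j|\le n_s$ whenever $i\ne j$.

These are the irregular low-density parity-check matrices of [1, Definition 2.2].

## 3. The matching pursuit algorithms

Both algorithms start from $T=\emptyset$. In each of $k$ iterations they select an index $j$ and replace $T$ by $T\cup\{j\}$. The output is the indicator vector $1_T$. Let $\|z\|_0^+$ denote the sum of the positive entries of an integer vector $z$, and let $a_j$ be column $j$ of $A$.

- **Algorithm MP1, for model (2).** Put $\hat y=A\otimes 1_T$ and $r=y-\hat y$. Select $j\notin T$ minimizing $\|r-a_j\|_0^+$.
- **Algorithm MP2, for model (3).** Put $\hat y=A\odot 1_T$. Select $j$ minimizing $\|y-A\odot 1_{T\cup\{j\}}\|_0^+$.

Let $R$ be the set of rows where $y=1$ and $\hat y=0$. In both algorithms the minimized quantity is $|R\setminus A_j|$. Hence the selected index $j$ satisfies

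$$
|A_j\cap R|\ge |A_i\cap R|\qquad\text{for all } i\notin T. \tag{4}
$$

We call $|A_j\cap R|$ the *score* of $j$.

**Remark 3.1.** The residual $r$ of MP1 can also be taken modulo 2, which gives essentially the bit-flipping rule of [7,8]. Then (4) holds with $R$ the set of rows where $y\ne\hat y$. Our proofs cover both readings. They use only that $R$ contains every row with $(y,\hat y)=(1,0)$ and no row with $y=\hat y$.

## 4. Analysis and discussions of algorithms

### 4.1. Analysis of Algorithms MP1 and MP2

**Theorem 4.1.** *Let $A$ be an LDPC matrix with parameter $(n_c,n_s)$, and let $|S|\le k$ and $|V|\le n_v$. Consider either*

*(i) MP1 for model (2), with $n_c>(2k-1)n_s+n_v$; or*

*(ii) MP2 for model (3), with $n_c>kn_s+n_v$.*

*However ties are broken, the first $|S|$ iterations select exactly the elements of $S$. In particular, if $x$ has weight $k$, then the output is unique and equals $x$.*

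**Proof.** It suffices to show that, whenever $T\subsetneq S$, the next selected index $j$ lies in $U=S\setminus T$. Fix $i\in U$. Put $C=S\setminus\{i\}$ for MP1 and $C=T$ for MP2, so that $i\notin C$. On the rows outside $V$ we have

$$
A_i\setminus A(C)\ \subseteq\ R\ \subseteq\ A(U), \tag{5}
$$

because $(y,\hat y)=(1,0)$ on the first set and $y=\hat y$ off the last.

Exchange the part of $A_i$ inside $R$ for the part of $A_j$ inside $R$. By (4), the set does not shrink. If $j\notin U$, then (5) and the overlap bound give

$$
\begin{aligned}
n_c&\le\big|(A_i\setminus R)\cup(A_j\cap R)\big|\\
&\le\big|\big(A_i\cap A(C)\big)\cup\big(A_j\cap A(U)\big)\cup V\big|\\
&\le\big(|C|+|U|\big)\,n_s+n_v .
\end{aligned}\tag{6}
$$

This contradicts the hypothesis, since $|C|+|U|$ is at most $2k-1$ for MP1 and at most $k$ for MP2. □

**Remark 4.1.** The case $n_v=0$ gives Theorems 4.1 and 4.2 of [1]. Theorems 4.3 and 4.4 of [1] follow because $n_v\le 2n_v$.

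Since the algorithms run for exactly $k$ iterations, the guarantees in [1] are for signals of weight exactly $k$, as their proofs assume. If only an upper bound on the weight is known, a stopping rule can be added.

**Corollary 4.1.** *Let $A$ be an LDPC matrix with parameter $(n_c,n_s)$, and let $|S|\le k$ and $|V|\le n_v$. Assume the condition in (1) for the algorithm in use. If that algorithm is halted as soon as $|R|\le n_v$, possibly before its first iteration, then it outputs $x$.*

**Proof.** By Theorem 4.1, $T$ grows through subsets of $S$ until it equals $S$. While $T\ne S$, (5) and $|C|\le k-1$ give $|R|\ge n_c-(k-1)n_s-n_v>n_v$. When $T=S$, the vectors $y$ and $\hat y$ differ only on $V$, so $|R|\le n_v$. □

### 4.2. Necessity of the conditions

The next result is not needed for the recovery guarantees. It shows that the bound (6) cannot be improved in terms of the four parameters. Necessity in the noiseless case is indicated in [1, Remarks 4.1 and 4.2]. Small noiseless instances of the second configuration below appear in [7, Section IV].

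**Theorem 4.2.** *Suppose that integers $k\ge1$, $n_v\ge0$ and $0<n_s<n_c$ violate the inequality in part (i), respectively (ii), of Theorem 4.1. Then there are an LDPC matrix of some size with parameter $(n_c,n_s)$, a signal of weight $k$ and a noise vector of weight at most $n_v$ on which MP1, respectively MP2, fails for some way of breaking ties.*

**Proof.** Take $S=\{1,\dots,k\}$. In the first iteration $R$ is the support of $y$. No selected index is ever discarded, so it suffices to give column $k+1$ a maximal score in that iteration.

First suppose that $n_c\le kn_s+n_v$. Split a set $A_{k+1}$ of $n_c$ rows into possibly empty parts $P_1,\dots,P_k,V$ with $|P_s|\le n_s$ and $|V|\le n_v$. Complete each $P_s$ to a set $A_s$ of size $n_c$, using rows that lie in no other column. The sets $A_1,\dots,A_k,V$ are pairwise disjoint, so in both models $R$ is their union. Thus column $k+1$ has score $n_c$, the largest possible.

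It remains to treat MP1 when $kn_s+n_v<n_c\le(2k-1)n_s+n_v$. For each pair among the $k+1$ columns, create $n_s$ rows lying in just those two columns. Give each column $n_c-kn_s>n_v$ further rows of its own, and let $V$ consist of $n_v$ such rows of column $k+1$. A row shared by two support columns has $y=0$. Hence, for every $s\in S$,

$$
|A_s\cap R|=n_c-(k-1)n_s\le kn_s+n_v=|A_{k+1}\cap R| .
$$

Finally, we arrange $n_c<m<n$ by appending a block of the type used in [2]. For a prime $p\ge n_c$, add the $n_cp$ new rows $\{1,\dots,n_c\}\times\mathbb F_p$ and the $p^2$ columns

$$
\{(t,a+bt):1\le t\le n_c\},\qquad a,b\in\mathbb F_p .
$$

These columns have weight $n_c$, meet one another in at most one row, miss the old columns and have score zero. For large $p$ the size requirements hold. □

### 4.3. Discussion on the earlier proofs

The analysis in [1] uses eight estimates: a lower and an upper score bound, for the first and for the later iterations, for each of the two algorithms. Two further proofs then adjust these bounds for noise. Here (5) and (6) replace all of these steps. They also exclude the possibility that MP2 selects an index twice, since $j\notin U$ includes the case $j\in T$.

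The better constant comes from the same simplification. Separate score bounds charge for the noise twice, once against the correct column and once in favor of the wrong one. But a flipped row can harm the first only if it lies outside $R$, and can help the second only if it lies inside $R$. In the single union in (6), the set $V$ occurs once.

Comparing two candidates directly, so that each error is charged once, is the usual reasoning behind nearest-neighbor decoding. It is also known in group testing that exact knowledge of the number of positives doubles the distance between outcome vectors guaranteed by an error-tolerant disjunct matrix; see [9] for background. What we add is the form (5)–(6), which applies this reasoning to every iteration of both algorithms at once.

## 5. Numerical examples

Table 1 evaluates the old and new conditions for the matrix parameters of the noisy experiments in [1, Section 5]. The entries are computed from the inequalities, with the weight $k$ known.

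**Table 1.** Largest number of flipped observations for which recovery is guaranteed.

| Algorithm | $(n_c,n_s)$ | $k$ | Condition (1) | Theorem 4.1 |
|---|---|---|---|---|
| MP1 | $(4,1)$ | 1 | 1 | 2 |
| MP2 | $(5,1)$ | 1 | 1 | 3 |
| MP2 | $(5,1)$ | 2 | 1 | 2 |
| MP2 | $(5,1)$ | 3 | 0 | 1 |

## 6. Conclusion

A first wrong choice by MP1 or MP2 produces a set of at least $n_c$ rows that is covered by the noise and by at most $2k-1$, respectively $k$, column overlaps. This observation proves the four guarantees of [1] and, for signals of known weight, halves their noise term. The resulting conditions are exact in the worst case over matrices and ties. A particular matrix may perform better, but a guarantee of that kind needs more information than $n_c$ and $n_s$.

## References

[1] X.-L. Hu, J. Wen, Z. Lai, W.K. Wong, L. Shen, Binary sparse signal recovery algorithms based on logic observation, Pattern Recognit. 90 (2019) 147–160.

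[2] W.H. Kautz, R.C. Singleton, Nonrandom binary superimposed codes, IEEE Trans. Inf. Theory 10 (4) (1964) 363–377.

[3] H.A. Inan, P. Kairouz, A. Özgür, Sparse combinatorial group testing, arXiv:1711.05403, 2017.

[4] J.-P. Tillich, The decoding failure probability of MDPC codes, in: Proc. IEEE Int. Symp. Inf. Theory, 2018, pp. 941–945. arXiv:1801.04668.

[5] P. Santini, M. Battaglioni, M. Baldi, F. Chiaraluce, Analysis of the error correction capability of LDPC and MDPC codes under parallel bit-flipping decoding and application to cryptography, IEEE Trans. Commun. 68 (8) (2020) 4648–4660.

[6] J.A. Tropp, Greed is good: algorithmic results for sparse approximation, IEEE Trans. Inf. Theory 50 (10) (2004) 2231–2242.

[7] J. Zumbrägel, Pseudoredundancy for the bit-flipping algorithm, arXiv:2402.01403, 2024.

[8] A. Baldelli, M. Baldi, F. Chiaraluce, P. Santini, BF-Max: an efficient bit flipping decoder with predictable decoding failure rate, arXiv:2506.09689, 2025.

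[9] D.-Z. Du, F.K. Hwang, Pooling Designs and Nonadaptive Group Testing: Important Tools for DNA Sequencing, World Scientific, 2006.
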